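# On Short Proofs for Learning versus Distinguishing and for the Cryptographic Weakness of $AC^0[p]$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krause and Lucks proved that an algorithm which distinguishes a concept class from a random function by means of random examples can be turned into a weak learner. We obtain this theorem from a single identity for the expected correlation of Yao's predictor. A distinguishing ratio $r$ gives learning ratio $\tilde O(r^4)$, in place of $O(nr^{12})$. We also reprove the result with the longest proof in their paper, that $AC^0[p]$ can be distinguished from random functions with quasipolynomial ratio. The earlier proofs known to us treat $p=2$ and odd $p$ separately. Here one matrix and one rank lemma serve for all primes.

**Keywords** Pseudorandomness, Weak Learning, Distinguishing Algorithms, Constant Depth Circuits, Natural Proofs

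## 1 Basic Definitions and Motivation

### 1.1 Distinguishing Algorithms

We work in the model of *Krause* and *Lucks* [6]. Let $B_n$ be the set of Boolean functions of $n$ variables, and let $C=(C_n)$, $C_n\subseteq B_n$, be a sequence of concept classes. A **distinguishing algorithm** $D$ is a randomized Turing machine which receives $n$, consults an oracle holding a function from $B_n$, and accepts or rejects. Its **advantage** on $f$ is

$$\varepsilon_D(f)=\Pr[D\text{ accepts with oracle }f]-\Pr[D\text{ accepts with oracle }g],$$

where $g$ is uniform in $B_n$. Suppose that $D$ runs in time $t$ and that $\varepsilon=\min_{f\in C_n}\varepsilon_D(f)$ is positive. Then $\varepsilon$ is the **worst case advantage** of $D$, and $r_D=t/\varepsilon$ is its **worst case ratio**.

An **active** algorithm may ask for $f(x)$ at points of its choice. A **passive** algorithm may only request examples $(x,f(x))$, with $x$ drawn uniformly and independently each time. In both cases the oracle holds one fixed function, so a repeated point receives the same label again.

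### 1.2 Learning Algorithms

An **$(\eta,\delta)$-learner** for $C$ is a randomized oracle algorithm which, for each $f\in C_n$, outputs with probability at least $\delta$ a circuit $h$ satisfying $\Pr_x[h(x)=f(x)]\ge 1/2+\eta$. Its **learning ratio** is its running time divided by $\eta\delta$.

As in [6], a learner built from $D$ knows the bounds on the running time of $D$ and on its number of requests. Receiving an example takes at least $n$ steps. The notation $\tilde O(T)$ stands for $T\log^{O(1)}T$.

### 1.3 Motivation and Structure of the Paper

The theorem which *Krause* and *Lucks* single out as a main result says that passive distinguishing implies passive learning [6, Theorem 7]. Their longest argument shows that constant depth circuits with $\mathrm{MOD}_p$ gates are cryptographically weak [6, Theorem 3]. We prove both statements in full.

Section 2 treats the circuits, and section 3 treats learning. Each section begins with the closest earlier proofs and with what we take from them. Section 4 says what has been saved. Beyond elementary algebra, the only result used without proof is the textbook simulation of a time $t$ Turing machine by a circuit of size $O(t^2)$, constructible in time $\tilde O(t^2)$.

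## 2 Cryptographic Weakness of Constant Depth Circuits with $\mathrm{MOD}_p$ Gates

We consider circuits of NOT gates and unbounded fan-in AND, OR and $\mathrm{MOD}_p$ gates. A $\mathrm{MOD}_p$ gate outputs 1 when the sum of its inputs is not divisible by $p$. *Razborov* [7] and *Smolensky* [9] showed that small circuits of this kind and of constant depth are close to polynomials of low degree. The difficulty is to find an efficient test which accepts all functions close to such polynomials and rejects many *Boolean* functions.

*Razborov* and *Rudich* [8] describe two tests, both of which are used again in [2]. For odd $p$ one computes $\dim(L+\hat fL)$, where $L$ is the space of polynomials of degree below $n/2$ and $\hat f$ is the $\pm1$ version of $f$. This requires $1\ne-1$. For $p=2$ one computes the rank of a matrix from [7] which depends linearly on $f$. Here the analysis uses the fact that the Boolean functions form a vector space over $\mathbf F_2$. In [6] the first test is carried over to $p=2$ by passing to $\mathbf F_4$ and simulating random functions with three values.

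Our matrix is a signed variant of Razborov's, and the idea of pairing functions comes from [8]. We also use the standard fact that low degree monomials form a triangular system on a Hamming ball (see [10] and [3, Section 2]). The additional observation is that *every* function whose support is this ball has a nonsingular matrix, whatever its values are. This makes the pairing work over all fields.

**Theorem 1** ([6, Theorem 3]). *Fix a prime $p$ and a depth $d$. There is a deterministic active algorithm $D(n,m)$ with running time $n^{O(1)}2^{O(\log^{2d}m)}$ such that, for every polynomially bounded $m=m(n)\ge2$ and all large $n$,*

- *$D$ accepts every $f\in B_n$ which has a depth $d$ circuit with at most $m$ gates, and*
- *$D$ accepts at most half of $B_n$.*

*Thus $D$ has worst case advantage at least $1/2$ and quasipolynomial ratio.*

*Proof.* Put

$$s=\lceil\log_2m\rceil+4,\qquad \Delta=((p-1)s)^d,\qquad k=4(\Delta+1)^2 .$$

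Then $k=O(\log^{2d}m)$, so $k\le n$ for large $n$. For $u,x\in\{0,1\}^k$, let $|u|$ be the number of ones in $u$, and let $x^u=\prod_{i:u_i=1}x_i$. Consider the ball

$$I=\{u\in\{0,1\}^k:\ 2|u|<k-\Delta\}.$$

The usual bound on binomial coefficients gives $|I|\ge2^k/4$ (see the Appendix). For $g:\{0,1\}^k\to\mathbf F_p$, define an $I\times I$ matrix over $\mathbf F_p$ by

$$M(g)_{u,v}=\sum_{x\in\{0,1\}^k}(-1)^{|x|}\,g(x)\,x^ux^v .$$

The algorithm has two steps.

1. Query all values of $g(x)=f(x,0^{n-k})$.
2. Accept if and only if $\operatorname{rank}M(g)<|I|/2$.

With Gaussian elimination this takes time $n^{O(1)}2^{O(k)}$. The analysis rests on the following lemma.

**Lemma 1.**
*(a) If $g$ differs at $e$ points from a polynomial $P$ of degree at most $\Delta$, then $\operatorname{rank}M(g)\le e$.*
*(b) At least half of all $g\in B_k$ satisfy $\operatorname{rank}M(g)\ge|I|/2$.*

*Proof.* Let $Z$ be the matrix with entries $Z_{u,x}=x^u$, for $u\in I$ and $x\in\{0,1\}^k$. By definition,

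$$M(g)=Z\cdot\operatorname{diag}\big((-1)^{|x|}g(x)\big)\cdot Z^T. \tag{1}$$

(a) For $u,v\in I$, the polynomial $P\,x^ux^v$ has degree less than $k$. So each of its monomials omits some variable, and flipping that variable shows that the monomial has alternating sum zero. Hence $M(P)=0$ and $M(g)=M(g-P)$. For $g-P$, the diagonal factor in (1) has rank $e$.

(b) Pair each $g\in B_k$ with the function $g'$ obtained by negating the values of $g$ on $I$. The difference $g-g'$ is $\pm1$ on $I$ and $0$ elsewhere. By (1),

$$M(g)-M(g')=Z_I\,E\,Z_I^T,$$

where $E$ is diagonal with entries $\pm1$ and $Z_I$ consists of the columns of $Z$ indexed by $I$. We have $x^u=1$ exactly when $u\le x$ coordinatewise. So, if $I$ is ordered by weight, $Z_I$ is triangular with ones on the diagonal. The product therefore has rank $|I|$, and one of $M(g)$, $M(g')$ has rank at least $|I|/2$. □

The other ingredient, common to all the proofs mentioned above, is the approximation lemma. We include its standard proof.

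**Lemma 2** ([7, 9]). *If $g\in B_k$ has a depth $d$ circuit with at most $m$ gates, then some polynomial over $\mathbf F_p$ of degree at most $\Delta$ differs from $g$ at no more than $m2^{k-s}$ points.*

*Proof.* Replace a NOT gate by $1-z$, a $\mathrm{MOD}_p$ gate by $(\sum_iz_i)^{p-1}$, and an OR gate by

$$1-\prod_{j=1}^s\Big(1-\big(\textstyle\sum_ic_{ji}z_i\big)^{p-1}\Big),$$

with independent uniform coefficients $c_{ji}\in\mathbf F_p$. The last expression is correct at $z=0$. At any other Boolean $z$ it is wrong only if all $s$ linear forms vanish, which has probability $p^{-s}\le2^{-s}$. AND gates are handled by De Morgan's law.

The composed polynomial has degree at most $((p-1)s)^d$. For a fixed input, it is correct provided that every replacement is correct on the true inputs of its gate. This fails with probability at most $m2^{-s}$. By averaging, some choice of the coefficients gives at most $m2^{k-s}$ errors. □

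Now suppose that $f$ has a depth $d$ circuit with at most $m$ gates. Then so does its restriction $g$, and Lemmas 2 and 1(a) give

$$\operatorname{rank}M(g)\le 2^k/16<|I|/2 .$$

Thus $D$ accepts. If $f$ is uniform in $B_n$, then $g$ is uniform in $B_k$, and $D$ rejects with probability at least $1/2$ by Lemma 1(b). This proves Theorem 1. □

## 3 Distinguishing versus Learning

The proof of the learning theorem in [6] starts with a hybrid argument. It then estimates acceptance probabilities by sampling, sorts the inputs according to the size of the estimated gap, and shifts the resulting partition at random to control the errors near its boundaries.

The shortest earlier route known to us is the next bit predictor of *Yao* [12]. It was applied to learning by *Blum, Furst, Kearns* and *Lipton* [1] and by *Vadhan* [11], and a variant is used by *Kothari* and *Livni* [5]. The recent survey [4, Section 5.1.2] also takes this route. The usual analysis has two stages. One first compares adjacent hybrid distributions, and then shows that a test which separates two adjacent hybrids predicts a bit.

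We use Yao's predictor, and obtain its correlation directly by expanding one product. The null case in [5, 11] consists of independent random labels, whereas here it is a random function. We bridge this difference without loss by building the usual lazy sampling of a random function (see [6, Section 1.1]) into the test.

**Theorem 2** ([6, Theorem 7]). *Let $D$ be a passive distinguishing algorithm for $C$ with running time $t$, at most $\ell$ requests, and worst case advantage $\varepsilon>0$. Then $C$ has a passive $\big(\frac{\varepsilon}{2\ell},\frac{\varepsilon}{\ell}\big)$-learner with running time $\tilde O(t^2)$. Its learning ratio is $\tilde O(\ell^2r_D^2)\subseteq\tilde O(r_D^4)$.*

*Proof.* We write labels and outputs as $\pm1$, with $+1$ for acceptance. Let $A(x,y,\rho)$ be the output of $D$ with coins $\rho$ on the examples $(x_1,y_1),\dots,(x_\ell,y_\ell)$, where a repeated point is given the label of its first occurrence. If $y_i=f(x_i)$ for all $i$, this rule changes nothing. If the $y_i$ are independent fair signs, it produces exactly the examples of a random function.

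The learner $L$ proceeds as follows.

1. Request $\ell$ examples $(x_i,y_i)$. Choose $\rho$ and $j\in\{1,\dots,\ell\}$ uniformly.
2. Replace $y_j,\dots,y_\ell$ by independent fair signs.
3. Output a circuit for
$$h(z)=y_j\cdot A\big((x_1,\dots,x_{j-1},z,x_{j+1},\dots,x_\ell),\,y,\,\rho\big).$$

Fix $f\in C_n$ and put $c(h)=\mathbf E_z[h(z)f(z)]$, so that $h$ agrees with $f$ on a fraction $1/2+c(h)/2$ of the inputs.

For the analysis, let $\mathbf E$ denote expectation over independent uniform $x,y,\rho$, and let $\mathbf E_L$ denote expectation over a run of $L$. Put

$$W_j=\prod_{i=1}^{j}\big(1+y_if(x_i)\big),\qquad W_0=1 .$$

This product equals $2^j$ if the first $j$ labels are correct, and $0$ otherwise. So inserting the factor $W_j$ under $\mathbf E$ has the same effect as setting $y_i=f(x_i)$ for all $i\le j$. Since $W_j-W_{j-1}=W_{j-1}\,y_jf(x_j)$, we obtain

$$2\varepsilon_D(f)\;=\;\mathbf E\big[(W_\ell-1)A\big]\;=\;\sum_{j=1}^{\ell}\mathbf E\big[W_{j-1}\cdot y_jA\cdot f(x_j)\big]\;=\;\ell\cdot\mathbf E_L[c(h)]. \tag{2}$$

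To see the last equality, look at the $j$-th summand. The factor $W_{j-1}$ gives the labels the distribution they have after step 2. The factor $y_jA$ is $h(x_j)$. Finally, $x_j$ is uniform and independent of $h$, since step 2 discards its label and step 3 discards the point itself. So the summand is the expectation of $c(h)$ given that $L$ chooses $j$.

Let $\gamma=\varepsilon/\ell$. From (2) and $c(h)\le1$ we get

$$2\gamma\le\mathbf E_L[c(h)]\le\Pr[c(h)\ge\gamma]+\gamma .$$

Hence $L$ is a $(\gamma/2,\gamma)$-learner.

The circuit for $h$ needs $O(t^2)$ gates to simulate $D$ and $O(n\ell^2)$ gates to compare the points. Since $n\ell\le t$, it can be written in time $\tilde O(t^2)$. The learning ratio is therefore $\tilde O(t^2)\cdot2\ell^2/\varepsilon^2=\tilde O(\ell^2r_D^2)$, and $\ell\le t\le r_D$. □

If an example is charged only one step, the same proof gives an extra factor $\tilde O(n)$. The bound $O(nr_D^{12})$ reached in [6] also carries a factor $n$.

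## 4 Final Discussion: Comparison of Proofs and Limits of the Method

Compared with [6], the proof of Theorem 2 needs no probability estimation, no partition of the inputs, no random shift, no Hoeffding bound and no union bound. The hypothesis runs $D$ once, and the learner need not know $\varepsilon$.

Compared with the standard analysis of Yao's predictor, the saving is modest, and we do not claim a new reduction. Identity (2) is Yao's telescoping sum written with densities, and may well be folklore in this form. Its merit is that each summand already is the correlation of a hypothesis, so the second stage, which turns a test into a predictor, is not needed. Nor is a birthday bound needed, so the theorem holds with no condition relating $\ell^2/2^n$ to $\varepsilon$.

In Theorem 1, Lemma 1 takes the place of both tests of [8]. For odd $p$ it removes the $\pm1$ encoding, the degree reduction by parity and the calculation with quotient spaces. For $p=2$ the required matrix of high rank is read off from (1), so no separate rank bound from [7] is needed. The field $\mathbf F_4$, the decision trees and the simulation of three-valued functions in [6] disappear. As a result, the exponent $\log^{2(d+2)}m$ obtained there for $p=2$ drops to $\log^{2d}m$.

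Identity (2) holds for each $f$ and for any distribution of the points $x_i$, provided they are drawn independently and $c(h)$ is measured under the same distribution. It can also be averaged over $f\in C_n$. So a distinguisher with average advantage $\varepsilon$ yields a learner with the same parameters for a random target.

The proof of (2) does require that $x_j$ can serve as a fresh test point, and this fails when $D$ chooses its queries. The algorithm of Theorem 1 queries a subcube, so the two theorems cannot be combined. With membership queries, $AC^0[p]$ is learnable in quasipolynomial time [2]. The arguments above do not decide whether random examples suffice.

## 5 Appendix: The Size of the Ball

We verify the bound $|I|\ge2^k/4$ used in section 2. Since $k$ is even,

$$\left(2^{-k}\binom{k}{k/2}\right)^2=\prod_{i=1}^{k/2}\Big(\frac{2i-1}{2i}\Big)^2\le\prod_{i=1}^{k/2}\frac{2i-1}{2i+1}=\frac1{k+1}.$$

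So each weight is taken by at most $2^k/\sqrt k=2^k/(2(\Delta+1))$ points. At most $\Delta+1$ weights $w$ satisfy $k-\Delta\le2w\le k+\Delta$, and together they cover at most half of the cube. The rest of the cube is the disjoint union of $I$ and its image under negating all coordinates. Hence $2|I|\ge2^k/2$. □
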